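# A Two-Sided Information Scaling Law for Convolutional Arithmetic Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

A Convolutional Arithmetic Circuit (ConvAC) adds entropy to that of its input components. The known information scaling law bounds this gain from above, linearly in the number $N$ of inputs. We ask what determines the gain of a given circuit, and which scaling laws actually occur. First, we show that shuffling an arbitrary product distribution by a random symmetry of the binary tree creates an amount of information equal, up to an absolute constant factor, to the cost of its best pruned dyadic tree. Secondly, we deduce that the expected cost determines the gain of every weight-shared ConvAC with $M$ components up to a factor $O(\log M)$ and an additive term $O(\log M)$, whatever its depth, widths and weights. Finally, we classify the laws obtained by repeating one layer, with categorical or Gaussian components. Along arithmetic progressions of depths, an unbounded gain has order $N$, or $N^\alpha(\log N)^k$ with $0\le\alpha<1$, or $(\log N)^k\log\log N$. Here $k\ge0$ is an integer, and all these orders occur.

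## 1 Introduction

ConvACs are convolutional networks with linear activations and product pooling [Cohen et al., 2016]. With normalized nonnegative weights they are mixture models [Sharir et al., 2016]. Liu [2018] studied their entropy gain
$$G=H(X)-\sum_{i=1}^N H(x_i\mid d_i),$$
where $d_i$ is the component that generates the input $x_i$. Assuming that each mixing operation adds at most $C$, that paper obtains $G\le(2N-1)C$ for the deep model and $G\le (N+1)C$ for the shallow one. These bounds do not tell us the gain of a particular circuit, or whether depth changes the ways in which it can grow.

Three lines of work come close to this question. The first bounds the correlations in a circuit by its widths [Levine et al., 2017]. Such bounds describe the architecture, and trained circuits can fall far below them [Shao and Liu, 2026].

The second bounds coding redundancy or statistical risk by the cost of a simple approximation [Barron and Cover, 1991], often a pruned tree [Willems et al., 1995; Donoho, 1997; Kolaczyk and Nowak, 2004; Veness et al., 2013]. Our upper bound follows this method. The matching lower bounds that we know in that literature concern whole classes of signals, whereas we need one for the rearrangements of each single signal.

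The third studies permutation mixtures. For a product distribution shuffled by a uniform permutation, Han and Niles-Weed [2024, Corollary 1.4] show that the information created is that of the i.i.d. approximation, up to an additive constant that depends on the components. This fails for the symmetries of a tree. A signal that is constant on each half gains at most one bit from shuffling, while its i.i.d. approximation gains order $N$.

In this paper we show that the right quantity for trees is the cost $K$ of a pruned CART tree with entropy impurity. Firstly, we prove that $K$ measures the information created by a tree shuffle, with absolute constants and no condition on the components (Theorem 1). Secondly, we obtain
$$2^{-16}\,\mathbb E K\le G\le(19+8\log M)(1+\mathbb E K)$$
for every weight-shared circuit (Theorem 2). Finally, we determine all scaling laws of circuits that repeat one layer (Theorem 3).

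A law of order $\log\log N$ already appears with two channels. For comparison, the random trees of Sivan et al. [2026] have linear entropy, and Dębowski [2012] obtains iterated-logarithm growth of block mutual information using infinitely many hidden states.

Section 2 fixes the model. Section 3 analyzes tree shuffles, Section 4 proves the scaling laws, and Section 5 concludes.

## 2 Preliminaries

All distributions have densities with respect to a common measure or its powers. Logarithms are natural, and $D$ is the Kullback–Leibler divergence.

### 2.1 Dyadic Trees

Consider the complete binary tree with $N=2^L$ leaves. We identify a node $v$ with its set of leaves, and call its children $v0$ and $v1$. Leaves have height $0$. A *dyadic partition* is a set of nodes that partitions the leaves.

Attach a density $p_i$ to each leaf, and put
$$P_v=\bigotimes_{i\in v}p_i,\qquad \bar p_v=\frac1{|v|}\sum_{i\in v}p_i,\qquad U_v=\bar p_v^{\otimes|v|}.$$

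**Definition 1.** The *impurity* of $v$ and the *pruned cost* of $(p_1,\dots,p_N)$ are
$$J_v=D(P_v\|U_v)=\sum_{i\in v}D(p_i\|\bar p_v),\qquad K=\min_\pi\Big\{|\pi|-1+\sum_{v\in\pi}J_v\Big\},$$
where $\pi$ ranges over dyadic partitions.

This is the cost-complexity criterion of Breiman et al. [1984] on a fixed tree. It is computed by the recursion $K_v=\min\{J_v,\,1+K_{v0}+K_{v1}\}$.

**Definition 2.** Let $\Gamma_v$ be the group of permutations of $v$ generated by exchanging the two subtrees of any node at or below $v$. Let $\bar P_v$ be the average of $P_v$ over $\Gamma_v$. The *shuffle information* is $S_v=D(P_v\|\bar P_v)$.

We omit the subscript at the root. Since $\Gamma_v$ is transitive, every coordinate of $\bar P_v$ has marginal $\bar p_v$.

### 2.2 Convolutional Arithmetic Circuits

The deep, or Hierarchical Tucker (HT), model has component densities $\nu_1,\dots,\nu_M$, not necessarily distinct. It has widths $r_0=M,r_1,\dots,r_L$, stochastic matrices $A_l\in\mathbb R^{r_l\times r_{l-1}}$, and a top probability vector $\mathbf a$. It computes
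$$\mathbb P^0_b=\nu_b,\qquad \mathbb P^l_b=\Big(\sum_{b'}(A_l)_{bb'}\,\mathbb P^{l-1}_{b'}\Big)^{\otimes2},\qquad \mathbb P=\sum_b a_b\,\mathbb P^L_b .$$
As in the fusion equations of [Liu, 2018], all positions in a layer share their weights.

Equivalently, the root draws a channel from $\mathbf a$. The children of a node of height $l$ in channel $b$ draw their channels independently from row $b$ of $A_l$. Given the leaf channels $d=(d_1,\dots,d_N)$, the inputs are independent with densities $p_i=\nu_{d_i}$. The quantities of Section 2.1 thus become random variables, and the law of $d$ is $\Gamma$-invariant.

We define the *gain* as
$$G=I(X;d)=\mathbb E\,D(P\|\mathbb P).$$
It equals the entropy difference in Section 1 whenever those entropies are finite.

## 3 Information Analysis of Tree Shuffles

In this section $p_1,\dots,p_N$ are fixed and arbitrary.

### 3.1 Information Theory

For densities $p$ and $q$, write
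$$\rho(p,q)=\int\sqrt{pq},\qquad h^2(p,q)=\int(\sqrt p-\sqrt q)^2=2-2\rho(p,q).$$
Let $\mathrm{JS}(p,q)$ be the mean of the divergences of $p$ and $q$ from $(p+q)/2$. Recall that $h$ is a metric, that $h^2$ is convex, and that $h^2\le D$.

We need four more standard facts. The first is
$$\tfrac14h^2\le \mathrm{JS}\le\tfrac12h^2. \tag{1}$$
To check it, put $u=(p-q)/(p+q)$. Then $\mathrm{JS}$ and $h^2/2$ are the integrals against $(p+q)/2$ of $\varphi(u)$ and $1-\sqrt{1-u^2}$, where $\varphi(0)=\varphi'(0)=0$ and $\varphi''=1/(1-u^2)$. These functions satisfy $u^2/2\le\varphi(u)\le1-\sqrt{1-u^2}\le u^2$.

The second (see [Birgé and Massart, 1998]) is
$$p\le Mq\quad\Longrightarrow\quad D(p\|q)\le(2+\log M)\,h^2(p,q). \tag{2}$$
Indeed, $2s^2\log s-s^2+1$ and its derivative vanish at $s=1$, and its second derivative is at most $4+2\log M$ for $s\le\sqrt M$.

The last two are the identities
$$\sum_{i\in v}D(p_i\|q)=J_v+|v|\,D(\bar p_v\|q), \tag{3}$$
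$$D(P_v\|Q)=S_v+D(\bar P_v\|Q)\quad\text{for $\Gamma_v$-invariant }Q. \tag{4}$$
Identity (4) holds because an invariant function has the same mean under $P_v$ and $\bar P_v$. Taking $Q=U_v$ gives
$$S_v\le J_v,\qquad h^2(\bar P_v,U_v)\le J_v. \tag{5}$$

### 3.2 Fusion Analysis

We first measure the information created at one node. The next lemma is the Le Cam–Birgé testing argument [Birgé, 1984].

**Lemma 1.** *Let $F$ be a mixture of products of $n$ densities, where the factors of each product have average $p$. Let $F'$ be such a mixture with average $q$. Then $\rho(F,F')\le\rho(p,q)^n$.*

*Proof.* The function $FF'$ vanishes outside $E^n$, where $E=\{pq>0\}$. On $E^n$ put $T=\prod_i\sqrt{q(x_i)/p(x_i)}$. By Cauchy–Schwarz,
$$\rho(F,F')^2\le\int_{E^n}FT\ \int_{E^n}F'/T.$$
For each product $\bigotimes_i f_i$ in $F$, the inequality of arithmetic and geometric means gives $\prod_i\int_E f_i\sqrt{q/p}\le\rho(p,q)^n$. The second integral is bounded in the same way. ∎

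**Lemma 2.** *For an internal node $v$, let $g_v=S_v-S_{v0}-S_{v1}$. Then*
$$\tfrac14h^2(\bar P_{v0},\bar P_{v1})\le g_v\le\log2, \tag{6}$$
$$S_v\ge\tfrac16\min\{1,J_v\}. \tag{7}$$

*Proof.* Put $F=\bar P_{v0}$ and $F'=\bar P_{v1}$, so that $\bar P_v=\frac12(F\otimes F'+F'\otimes F)$. The argument for (4), applied to the group $\Gamma_{v0}\times\Gamma_{v1}$, gives
$$g_v=D(F\otimes F'\|\bar P_v)=\mathrm{JS}(F\otimes F',F'\otimes F).$$
This is at most $\log2$. By data processing it is at least $\mathrm{JS}(F,F')$, so (1) gives (6).

Let $n=|v|/2$ and $w_v=J_v-J_{v0}-J_{v1}$. By (3) and (1),
$$w_v=2n\,\mathrm{JS}(\bar p_{v0},\bar p_{v1})\le2n\big(1-\rho(\bar p_{v0},\bar p_{v1})\big).$$
Lemma 1 therefore gives $\rho(F,F')\le e^{-w_v/2}$. By (6),
$$g_v\ge\tfrac12(1-e^{-w_v/2})\ge\tfrac16\min\{1,w_v\}.$$
Summing over the internal nodes at or below $v$ proves (7). ∎

### 3.3 Rigidity Analysis

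Secondly, we show that a shuffle can make a product look i.i.d. only by creating information comparable to the whole impurity. The difficulty is that Hellinger distance hardly sees rare events, while these may account for most of the impurity.

**Lemma 3.** *If $h(\bar P_v,q^{\otimes|v|})\le1/8$ for some density $q$, then $J_v\le31S_v+79$.*

*Proof.* Drop the subscript and let $n=|v|$. Probabilities and expectations are taken under $P$. Put
$$R_i=\frac{p_i}{\bar p},\qquad \ell_i=\log R_i(x_i),\qquad W=\log\frac{P}{\bar P},\qquad t=4S+12.$$

*Step 1: a bound on the median.* Lemma 1 gives $\rho(\bar P,q^{\otimes n})\le\rho(U,q^{\otimes n})$. Hence $h(U,q^{\otimes n})\le1/8$, and so $h(\bar P,U)\le1/4$.

On the invariant event $\{\bar P>4U\}$ we have $\bar P\le4(\sqrt{\bar P}-\sqrt U)^2$. This event therefore has probability at most $1/4$.

Next, $\mathbb E e^{-W}\le1$ implies $\mathbb E W_+\le S+1$. By Markov's inequality, $\Pr(W>4S+4)\le1/4$. Since $\sum_i\ell_i=W+\log(\bar P/U)$, we obtain
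$$\Pr\Big(\sum_i\ell_i\le t\Big)\ge\tfrac12. \tag{8}$$

*Step 2: moderate likelihood ratios.* Define
$$f(r)=r\log r-r+1,\qquad \phi(r)=t(r-r^{1-1/t})-r+1,\qquad \Phi_i=\int\bar p\,\phi(R_i).$$
Then $\mathbb E e^{-\ell_i/t}=1-\Phi_i/t$. Independence and (8) give $\prod_i(1-\Phi_i/t)\ge1/(2e)$, so $\sum_i\Phi_i\le2t$.

Both $f$ and $\phi$ vanish at $1$ together with their derivatives. Their second derivatives are
$$f''(r)=1/r,\qquad \phi''(r)=(1-1/t)\,r^{-1-1/t}.$$
Since $t\ge12$, it follows that $0\le f\le3\phi$ on $[0,e^t]$. For $r>e^t$ we have
$$\phi(r)\ge r\big(t(1-1/e)-1\big)\ge rt/2.$$
Thus $f(r)\le3\phi(r)+r(\log r-t)_+$ for all $r$. Writing $\Lambda(s)=\sum_i\Pr(\ell_i>s)$, we conclude that
$$J=\sum_i\int\bar p\,f(R_i)\le6t+\int_t^\infty\Lambda(s)\,ds,\qquad \Lambda(t)\le\frac2t\sum_i\Phi_i\le4. \tag{9}$$

*Step 3: large likelihood ratios.* The $i$-th marginal of $\bar P$ is $\bar p$. Therefore
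$$\Pr(\ell_i>s,\ W\le s-3)\le e^{s-3}\,\mathbb E\big[e^{-W}\mathbf 1_{\ell_i>s}\big]\le e^{s-3}\int_{R_i>e^s}\bar p\le e^{-3}\Pr(\ell_i>s).$$
For $s\ge t$ we have $\Lambda(s)\le4$, so independence gives
$$\Pr(\max_i\ell_i>s)\ge1-e^{-\Lambda(s)}\ge\Lambda(s)/5.$$
Subtracting, we get $\Pr(W>s-3)\ge(1/5-e^{-3})\Lambda(s)\ge\Lambda(s)/7$.

The integral of $\Lambda$ in (9) is thus at most $7\,\mathbb EW_+\le7(S+1)$. Hence $J\le6(4S+12)+7(S+1)=31S+79$. ∎

### 3.4 Pruned-Tree Analysis

Finally, we build a partition whose cost is controlled by the shuffle information.

**Theorem 1.** *For every depth and all densities $p_1,\dots,p_N$,*
$$2^{-16}K\le S\le K.$$

*Proof.* A dyadic partition $\pi$ arises by splitting a set $T$ of $|\pi|-1$ nodes, and
$$S=\sum_{v\in T}g_v+\sum_{u\in\pi}S_u. \tag{10}$$
The upper bound follows from (5) and (6).

For the lower bound, call $v$ *rough* if $J_v>505S_v$. Leaves are not rough. By (7), a rough node has $J_v>1$ and $S_v\ge1/6$. It then satisfies $J_v>31S_v+79$, and Lemma 3 gives
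$$h(\bar P_v,q^{\otimes|v|})>1/8\quad\text{for every density }q. \tag{11}$$

Start at the root and keep splitting rough nodes. This defines $T$ and $\pi$, and no block of $\pi$ is rough. Let $n_j$ be the number of nodes of $T$ with exactly $j$ children in $T$.

The nodes counted by $n_0$ are disjoint and each has $S_v\ge1/6$. Hence $n_2\le n_0\le6S$.

A node $v$ counted by $n_1$ has a rough child $v'$ and a child $u\in\pi$. By (11), the triangle inequality, (6) and (5),
$$\tfrac1{64}<h^2(\bar P_{v'},U_u)\le2h^2(\bar P_{v'},\bar P_u)+2h^2(\bar P_u,U_u)\le8g_v+2J_u.$$
Different nodes $v$ have different children $u$, so
$$n_1\le512\sum_{v\in T}g_v+128\sum_{u\in\pi}J_u.$$
Using $J_u\le505S_u$ and (10), we obtain
$$K\le12S+512\sum_{v\in T}g_v+129\cdot505\sum_{u\in\pi}S_u\le65157\,S\le2^{16}S.\qquad∎$$

## 4 Information Scaling Laws of ConvACs

### 4.1 Arbitrary Layers

**Theorem 2 (two-sided law of the HT-model).** *For every HT-model with $M$ components,*
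$$2^{-16}\,\mathbb EK\le\mathbb ES\le G\le(19+8\log M)(1+\mathbb EK).$$
*The same holds for any mixture of these components in which the law of $d$ is $\Gamma$-invariant.*

*Proof.* The density $\mathbb P$ is invariant, so (4) gives $G\ge\mathbb ES$. Theorem 1 completes the lower bound.

For the upper bound we use the identity
$$\mathbb E\,D(P\|Q)=G+D(\mathbb P\|Q), \tag{12}$$
which holds for every density $Q$. We construct $Q$ from a dictionary of block densities.

For integers $n,\kappa\ge1$ and $m\in[M]$, let $q_{n,m,\kappa}=\sum_j\eta_j\nu_j$, where
$$\eta_j=\frac1M\min\Big\{1,\frac{\kappa}{n\,h^2(\nu_j,\nu_m)}\Big\}\quad(j\ne m),\qquad \eta_m=1-\sum_{j\ne m}\eta_j\ge\frac1M.$$
The minimum is read as $1$ if $\nu_j=\nu_m$. By convexity, $h^2(q_{n,m,\kappa},\nu_m)\le\kappa/n$.

Consider a block $v$ of size $n$. The variance identity for the vectors $\sqrt{p_i}$ gives
$$\frac1n\sum_{i,j\in v}h^2(p_i,p_j)\le2\sum_{i\in v}h^2(p_i,\bar p_v)\le2J_v.$$
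So there is an $m$ with $\sum_{i\in v}h^2(p_i,\nu_m)\le\kappa$, where $\kappa=\lfloor2J_v\rfloor+1$. Put $q=q_{n,m,\kappa}$.

The frequency of component $j$ in $v$ is then at most $M\eta_j$, so $\bar p_v\le Mq$. Convexity also gives $h^2(\bar p_v,\nu_m)\le\kappa/n$, so $h^2(\bar p_v,q)\le4\kappa/n$. By (2) and (3),
$$D(P_v\|q^{\otimes n})\le J_v+4\kappa(2+\log M). \tag{13}$$

Give a partition $\pi$ with block labels $(m_v,\kappa_v)$ the weight $\prod_{v\in\pi}(4M2^{\kappa_v})^{-1}$. A partition has a prefix code of length $2|\pi|-1$, so these weights sum to at most $1$. Let $Q$ be the normalized mixture, with these weights, of the products $\bigotimes_{v\in\pi}q_{|v|,m_v,\kappa_v}^{\otimes|v|}$.

Bound $Q$ below by the single term given by an optimal partition and the labels chosen above. By (13) and $\kappa_v\le1+2J_v$,
$$D(P\|Q)\le\sum_{v\in\pi}\Big[\log(4M)+J_v+\kappa_v(\log2+8+4\log M)\Big]\le(19+8\log M)\sum_{v\in\pi}(1+J_v).$$
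The last sum is $1+K$. Taking expectations and using (12) finishes the proof. ∎

Three examples with distinct point masses as components show that the form of the theorem is necessary.

- For i.i.d. uniform $d_i$, we have $G=N\log M$ and $K<N$. So the factor $\log M$ is needed.
- For a constant sequence with a uniform value, $G=\log M$ and $K=0$. So the additive term is needed.
- Without weight sharing, $d$ can be a fixed alternating sequence. Then $G=0$ and $K\ge N\log2-1$.

The density $Q$ does not depend on the widths or weights. Hence (12) also yields a universal model.

**Corollary 1.** *Given $N$ and the components, there is one density $Q$ such that every HT-model on these components satisfies*
$$D(\mathbb P\|Q)\le(19+8\log M)(1+2^{16}G).$$

### 4.2 Repeated Layers

Now fix the components, the top vector and one $M\times M$ stochastic matrix $A$. Let $G_L$ be the gain at depth $L$ when $A_l=A$ for all $l$. Constants in $O$, $\lesssim$ and $\asymp$ may depend on these data.

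**Assumption 1.** For all $j$ and $m$, either $D(\nu_j\|\nu_m)<\infty$ or $\nu_j\not\ll\nu_m$.

This holds for all distributions on a finite alphabet and for all Gaussians.

The law of $G_L$ is read from $A$ as follows. Choose $\omega\ge1$ such that $A^\omega$ and $A^{2\omega}$ have the same zero pattern. This is possible because zero patterns form a finite semigroup. Then $A^l$ and $A^{l+\omega}$ have the same zero pattern for all $l\ge\omega$.

Fix $l_0\in[\omega,2\omega)$ and consider the depths $L=l_0+n\omega$. Nodes of height $l_0+j\omega$ are *stage-$j$ nodes*. Put $B=(2A)^\omega$, and say that $b$ *points to* $b'$ if $B_{bb'}>0$. This relation is transitive. For stage nodes we consider only the channels in the support of $\mathbf a$ and those they point to.

A channel $b$ *emits* $\nu_m$ if $(A^{l_0})_{bm}>0$. These are exactly the densities that can occur at a leaf below a stage node in channel $b$, whatever its stage. A channel is *frozen* if it emits only one density, and *live* otherwise. A frozen channel points only to frozen channels with the same density.

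A *class* is a maximal nonempty set $C$ of live channels for which the submatrix $B_C$ is positive. Let $\lambda$ be the largest Perron root of a class, or $0$ if there is no class, and put
$$\beta=\lambda^{1/\omega}\le2.$$
Classes with root $\lambda$ are *dominant*. Let $k+1$ be the greatest length of a sequence of distinct dominant classes, each pointing to the next. The last class of any such longest sequence is *final*.

If $\lambda=1$, every final class points to a frozen channel. Otherwise $B$ would have a live principal submatrix with all row sums $2^\omega$, which forces $\lambda=2^\omega$. In this case we give each final class a type:

- **Type 2:** it points to frozen channels with different densities.
- **Type 1:** the frozen channels it points to share one density $\nu$, and it emits some $\nu_m\not\ll\nu$.
- **Type 0:** neither of the above holds.

**Theorem 3 (all scaling laws of a repeated layer).** *Under Assumption 1, the following hold as $L\to\infty$ with $L\equiv l_0\pmod\omega$.*

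1. *If $\beta<1$, then $G_L=O(1)$.*
2. *If $\beta>1$, then $G_L\asymp L^k\beta^L$.*
3. *If $\beta=1$, then $G_L\asymp L^k$, $L^k\log L$ or $L^{k+1}$, according as the largest type of a final class is $0$, $1$ or $2$.*

*Proof.* *Step 1: counting nodes.* The entry $(\mathbf aB^i)_b$ is the expected number of nodes in channel $b$ that lie $i$ stages below the root. Expand it as a sum over paths of channels.

The entries of $B_C^i$ have the order of the $i$-th power of the Perron root of $C$. A path never returns to a class that it has left, and it visits a live channel outside all classes at most once. Summing over the times spent in the classes gives the following standard estimates for $\lambda>0$ (cf. [Friedland and Schneider, 1980]).

- **(a)** The live paths of length $i$ that visit at most $s$ dominant classes have total weight $O((i+1)^{s-1}\lambda^i)$ if $s\ge1$. If $s=0$, the weight is $O(\theta^i\lambda^i)$ for some $\theta<1$.
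- **(b)** If $b$ lies in a final class, then $(\mathbf aB^i)_b\asymp i^k\lambda^i$ for large $i$.

If $\lambda=0$, live paths have bounded length.

*Step 2: general bounds.* Partition the leaves into the maximal frozen stage nodes and the single leaves below live stage-0 nodes. Every block has zero impurity. The number of blocks is at most one plus a constant times the number of live stage nodes. Theorem 2 and (a) give
$$G_L\lesssim1+\sum_{i\le n}(i+1)^k\lambda^i, \tag{14}$$
and $G_L=O(1)$ if $\lambda=0$.

Given the channel of a stage-0 node $v$, its first and last leaves are independent. If $v$ is live, they have different densities with positive probability, and then $S_v>0$ by (7). Since $G_L\ge\mathbb ES$ and the stage-0 nodes are disjoint, (b) gives
$$G_L\gtrsim n^k\lambda^n. \tag{15}$$
This proves parts 1 and 2. From now on let $\lambda=1$.

*Step 3: type 2.* Let $v$ be a node of stage $j\ge1$ whose channel lies in a final class of type 2. Consider its descendants of stage $j-1$. With probability bounded below, those in the left half are all frozen with a density $\nu$, and those in the right half are all frozen with a density $\nu'\ne\nu$.

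In that event $g_v\ge h^2(\nu,\nu')/4$ by (6). Since $G_L\ge\sum_v\mathbb Eg_v$, estimate (b) gives $G_L\gtrsim n^{k+1}$. This matches (14). We may now assume that no final class has type 2.

*Step 4: a survival estimate.* Let $C$ be a final class, and let $\nu$ be the density of the frozen channels it points to. Call a leaf *marked* if its density is not absolutely continuous with respect to $\nu$. Let $s_j(b)$ be the probability that a stage-$j$ node in channel $b$ has a marked leaf.

Suppose that $C$ points to a channel $b\notin C$. No path from $b$ visits a dominant class, and marked leaves below it lie below live stage-0 nodes. So $s_j(b)=O(\theta^j)$ by (a).

Let $u$ be the left Perron vector of $B_C$, normalized to have sum $1$, and put $\xi_j=\sum_{b\in C}u_bs_j(b)$. In type 0, $\xi_j=0$. In type 1, $\xi_j>0$ for all $j$, and we claim that
$$\xi_j\asymp\frac1{j+1}. \tag{16}$$
This is a version of Kolmogorov's estimate for critical branching processes (cf. [Joffe and Spitzer, 1967]), and we prove it directly.

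Let $b_1,\dots,b_{2^\omega}$ be the channels one stage below a node in channel $b\in C$, and put $z_i=s_j(b_i)$. Then
$$s_{j+1}(b)=\mathbb E\Big[1-\prod_i(1-z_i)\Big].$$
For an upper bound, use $1-\prod_i(1-z_i)\le\sum_iz_i-z_1z_2$. The first two nodes are siblings, so they are i.i.d. given their parent, and $\mathbb Ez_1z_2\ge4^{-\omega}(Bs_j)_b^2$. For a lower bound, discard the $b_i\notin C$ and use the first two terms of inclusion–exclusion. Averaging against $u$ gives, for some constant $c$,
$$\xi_j-c\,\xi_j^2\le\xi_{j+1}\le\xi_j-4^{-\omega}\xi_j^2+c\,\theta^j.$$

Choose an integer $R\ge1$ with $4^{-\omega}R^2-R\ge c\sup_jj^2\theta^j$. The bound $\xi_j\le R/j$ is trivial for $1\le j\le R$. It extends to all $j$ by induction, because $\xi-4^{-\omega}\xi^2$ increases on $[0,1]$. For large $j$ the left inequality then gives $1/\xi_{j+1}\le1/\xi_j+2c$. This proves (16).

*Step 5: the lower bound in type 1.* An unmarked leaf never produces an input in $\{\nu=0\}$. A marked leaf does so with probability at least some $\delta>0$. If exactly one child of $v$ has a marked leaf, then $h^2(\bar P_{v0},\bar P_{v1})\ge\delta$, and so $g_v\ge\delta/4$.

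Let $v$ have stage $j$ and channel $b\in C$. Its children have marked leaves independently, with a common probability $z$ that satisfies $z\le s_j(b)\le2z$. For $j$ above some constant $j_0$, exactly one of them does with probability $2z(1-z)\ge s_j(b)/2$. By (b) and (16),
$$G_L\gtrsim\sum_{j_0\le j\le n/2}(n-j)^k\,\xi_j\gtrsim n^k\log n.$$

*Step 6: the upper bounds in types 0 and 1.* We first bound $\mathbb EK_v$ for a stage-$j$ node $v$ with a given channel in a final class $C$. At or below $v$, split exactly the internal nodes that have a marked leaf.

Each resulting block $w$ is a single leaf or has no marked leaf. In the second case, (3) and Assumption 1 give
$$J_w\le\sum_{i\in w}D(p_i\|\nu)\lesssim\#\{i\in w:p_i\ne\nu\}.$$
The leaves counted here lie below live stage-0 nodes. The class $C$ points to no other dominant class. By (a), the expected number of live descendants of $v$ at each stage is therefore $O(1)$. Hence the expected total impurity is $O(1)$.

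In type 0 no node is split, so $\mathbb EK_v=O(1)$. In type 1, the number of splits is at most a constant times the number of stage nodes that have a marked leaf. All these nodes are live, and Step 4 gives
$$\mathbb EK_v\lesssim\sum_{i\le j}\frac1{i+1}\lesssim\log(j+2).$$

Now repeat the partition of Step 2, but also stop at the first stage node that lies in a final class. Every stage node that is split is reached by a live path through at most $k$ dominant classes. By (a), the expected number of blocks is $O(n^k)$.

Refine each block that lies in a final class as described above. This gives $\mathbb EK=O(n^k)$ if all final classes have type 0, and $\mathbb EK=O(n^k\log n)$ otherwise. Theorem 2, together with (15) and Step 5, completes the proof. ∎

**Corollary 2.** *Under Assumption 1, the unbounded orders of $G_L$ along these progressions are exactly the unbounded functions among*
$$N,\qquad N^\alpha(\log N)^k,\qquad(\log N)^k\log\log N\qquad(0\le\alpha<1,\ \ k=0,1,2,\dots).$$

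*Proof.* Put $\alpha=\log_2\beta$ in Theorem 3. If $\beta=2$, a dominant class has all row sums $2^\omega$ and cannot be left, so $k=0$. Thus no other order occurs.

A positive matrix $A$ with two different components gives the order $N$.

For $1\le\beta<2$, take channels $0,\dots,k+1$, start in channel $0$, and make channel $k+1$ absorbing. For $b\le k$ set
$$A_{bb}=\beta/2,\qquad A_{b,b+1}=1-\beta/2,$$
and let $\nu_0=\dots=\nu_k\ne\nu_{k+1}$. Two Gaussians of unit variance give $L^k\beta^L$. Two point masses and $\beta=1$ give $L^k\log L$. ∎

The smallest such example starts in the first channel of
$$A=\begin{pmatrix}1/2&1/2\\0&1\end{pmatrix}.$$
Its gain is bounded for unit-variance Gaussian components and has order $\log\log N$ for point masses. This matrix is invertible, so invertibility does not prevent a gain, contrary to a claim in [Liu, 2018]. The argument there treats $A^{-1}$ as a stochastic matrix.

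The shallow (CP) model with shared weights has none of the intermediate laws.

**Proposition 1 (scaling laws of the CP-model).** *For*
$$\mathbb P=\sum_{z=1}^Za_z\Big(\sum_ma^z_m\nu_m\Big)^{\otimes N}$$
*with fixed parameters, the gain is either at most $\log Z$ or of order $N$.*

*Proof.* The chain rule gives $G=I(X;z)+N\,I(x_1;d_1\mid z)$, and $0\le I(X;z)\le\log Z$. ∎

## 5 Conclusion

The entropy gain of a weight-shared ConvAC is governed by the pruned cost of its hidden component sequence, with constants that do not depend on depth, widths or weights. Up to a factor and an additive term of order $\log M$, the gain is already accounted for by the random left–right order of sibling subtrees. Repeating one layer produces exactly the unbounded laws of Corollary 2, while a fixed shallow circuit has only bounded or linear gain. The results concern circuits with normalized nonnegative weights, and we have not optimized the constant $2^{16}$.

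## References

- A. Barron and T. Cover. Minimum complexity density estimation. *IEEE Trans. Inf. Theory* 37, 1991.
- L. Birgé. Sur un théorème de minimax et son application aux tests. *Probab. Math. Statist.* 3, 1984.
- L. Birgé and P. Massart. Minimum contrast estimators on sieves: exponential bounds and rates of convergence. *Bernoulli* 4, 1998.
- L. Breiman, J. Friedman, R. Olshen and C. Stone. *Classification and Regression Trees*. Wadsworth, 1984.
- N. Cohen, O. Sharir and A. Shashua. On the expressive power of deep learning: a tensor analysis. *COLT*, 2016.
- Ł. Dębowski. On hidden Markov processes with infinite excess entropy. arXiv:1211.0834, 2012.
- D. Donoho. CART and best-ortho-basis: a connection. *Ann. Statist.* 25, 1997.
- S. Friedland and H. Schneider. The growth of powers of a nonnegative matrix. *SIAM J. Algebraic Discrete Methods* 1, 1980.
- Y. Han and J. Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341, 2024.
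- A. Joffe and F. Spitzer. On multitype branching processes with $\rho\le1$. *J. Math. Anal. Appl.* 19, 1967.
- E. Kolaczyk and R. Nowak. Multiscale likelihood analysis and complexity penalized estimation. *Ann. Statist.* 32, 2004.
- Y. Levine, D. Yakira, N. Cohen and A. Shashua. Deep learning and quantum entanglement: fundamental connections with implications to network design. arXiv:1704.01552, 2017.
- X.-Y. Liu. Information scaling law of deep neural networks. arXiv:1802.04473, 2018.
- Z. Shao and A. Liu. Latent state utilization in probabilistic circuits. arXiv:2610.24315, 2026.
- O. Sharir, R. Tamari, N. Cohen and A. Shashua. Tensorial mixture models. arXiv:1610.04167, 2016.
- D. Sivan, W. Zhong, T. Can, M. Katkov and M. Tsodyks. Information theory of random composition trees. arXiv:2610.24788, 2026.
- J. Veness, M. White, M. Bowling and A. György. Partition tree weighting. *Data Compression Conference*, 2013.
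- F. Willems, Y. Shtarkov and T. Tjalkens. The context-tree weighting method: basic properties. *IEEE Trans. Inf. Theory* 41, 1995.
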